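# Markov Blankets from Multiple Interventional Datasets: A Proof Without Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Yu, Liu and Li (2018) that the Markov blanket (MB) of a target is the union of its MBs in several interventional datasets, provided that no variable is manipulated in all of them. We reduce the theorem to De Morgan's law. The proof has no cases, and it gives all six of their union theorems at once. Two companion claims are false as printed: (1) that intersecting the MBs yields the parents of the target, and (2) that their MIMB algorithm is correct after symmetry correction. We give counterexamples and prove corrected versions.

**Keywords:** Markov blanket, Causal Bayesian network, Unknown interventions, Moral graph

## 1. Introduction

In a causal Bayesian network, the Markov blanket (MB) of a target $T$ is the smallest set of variables that makes all others irrelevant to $T$. An experiment can hide part of it. In the graph $A\to T\to B\leftarrow F$, for example, manipulating $B$ leaves the blanket $\{A\}$, while manipulating $T$ leaves $\{B,F\}$. Neither dataset shows the whole MB, but together they do.

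The main theorem of Yu, Liu and Li (2018), henceforth YLL, says that this always happens: *if no variable is manipulated in every experiment, then the union of the MBs of $T$ over the datasets is the true MB of $T$.* Their proof distinguishes whether $T$ is manipulated, and then treats parents and children separately. This suggests two questions:

- Is there a single argument for all variables and all manipulation settings?
- What does it say about finding the parents of $T$, and about YLL's algorithm, MIMB?

Our contributions are the following.

- We prove the main theorem at full strength from one set identity (Theorem 7). The identity also determines the union when the hypothesis fails. No result of YLL is used.
- We show that YLL's parent theorem and their correctness theorem for MIMB are false as stated. We give the exact condition for the former (Theorem 8), recover the parents under the original hypotheses by a different intersection (Theorem 9), and prove a repaired algorithm correct (Theorem 11).

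Sections 2 and 3 cover earlier work and the setting. Section 4 contains the main proof, Section 5 treats the algorithm, Section 6 gives the counterexamples, and Section 7 concludes. We write YLL-$k$ for Theorem $k$ of the arXiv version, so the main theorem is YLL-8 together with YLL-11. Our corrections concern that version; we have not examined the journal version (Yu et al., 2020).

## 2. Related work

The first group of results concerns a single distribution. The graphical description of the MB is due to Pearl (1988). Equivalently, the MB is the neighbourhood of $T$ in the moral graph, which joins two variables when they lie in a common family (Lauritzen and Spiegelhalter, 1988). We borrow this classical description. Section 5 also uses the symmetry correction of local learning (Tsamardinos et al., 2006; Peña et al., 2007) and the standard collider test (Spirtes et al., 2000).

The second group concerns several experiments. Conservative families of interventions come from Hauser and Bühlmann (2012). Apart from YLL, the closest work is Section 3.1 of He and Geng (2016). They show, first for edges and then for v-structures, that each survives in an experiment that leaves its head unmanipulated. The same observation underlies YLL's proof and ours.

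The third group follows YLL. Wang et al. (2023) learn parents and children across datasets in which the target is not manipulated. Our Theorems 9 and 10 may overlap with that work, and we claim no priority for them. Liu et al. (2026, Theorem 1) show that the union of the MBs contains the parents and children even when there are latent variables.

In summary, the earlier arguments we know are elementary, but they follow each kind of structure separately. Working with families removes these distinctions and replaces six union theorems by one equality.

## 3. Notations and Problem Definition

Let $G$ be a directed acyclic graph (DAG) on a finite set $V$ of observed variables, and let $T\in V$. There are $n\ge1$ experiments. Unions and intersections over $i$ run from $1$ to $n$.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $pa(T)$, $ch(T)$, $pc(T)$ | parents of $T$, children of $T$, and their union |
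| $sp(T)$ | spouses: parents, other than $T$, of children of $T$ (they may also lie in $pc(T)$) |
| $\Upsilon_i$, $\Upsilon$ | the unknown set manipulated in experiment $i$, and the list of these sets |
| $D_i$, $P_i$ | the dataset and distribution of experiment $i$ |
| $\zeta_T$ | the number of $i$ with $T\in\Upsilon_i$ |
| $X\perp T\mid S$ | conditional independence |

**Definition 1 (d-separation)** (Pearl, 1988). A set $S$ *blocks* a path if some interior vertex is a non-collider in $S$, or a collider that is outside $S$ and has no descendant in $S$. Otherwise the path is *open*. Two sets are *d-separated* by $S$ if it blocks all paths between them.

**Definition 2 (Post-intervention DAG)** (Pearl, 2009). The DAG $G_i$ is $G$ with all edges into $\Upsilon_i$ deleted. A subscript $i$, as in $pc_i(T)$, refers to $G_i$.

**Definition 3 (Conservative rule)** (Hauser and Bühlmann, 2012). $\Upsilon$ is *conservative* if no variable is manipulated in every experiment, that is, $\bigcap_i\Upsilon_i=\emptyset$.

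**Definition 4 (Markov blanket)** (Pearl, 1988). $MB(T)=pa(T)\cup ch(T)\cup sp(T)$.

We keep YLL's assumptions: the conditional independences of each $P_i$ are exactly the d-separations of $G_i$, and tests on $D_i$ report them correctly. In particular, the *Markov condition* holds: given its parents, a variable is independent of its other non-descendants.

YLL take it as known that the blanket found in $D_i$ is the graphical blanket $MB_i(T)$. For completeness, here is the textbook proof.

**Lemma 5.** A set $S\subseteq V\setminus\{T\}$ makes $T$ independent of all remaining variables under $P_i$ if and only if $S\supseteq MB_i(T)$.

**Proof:** Let $S\supseteq MB_i(T)$, and take a path in $G_i$ from $T$ to another vertex outside $S$. Its second vertex $Y$ lies in $S$, so it blocks the path unless the path begins $T\to Y\leftarrow Z$. In that event $Z$ is a non-collider in $S$ and blocks the path.

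Conversely, a set $S$ that d-separates $T$ from the rest contains $pc_i(T)$, because a single edge cannot be blocked. Hence it contains $Z$ for every path $T\to Y\leftarrow Z$, since that path is open. $\square$

**Problem Definition:** We consider two tasks.

- Task 1: determine $\bigcup_i MB_i(T)$ and $\bigcap_i MB_i(T)$ for arbitrary $\Upsilon$.
- Task 2: obtain $MB(T)$ and $pa(T)$ by a correct version of MIMB, without knowing $\Upsilon$.

## 4. Why is the union the true MB?

### 4.1 The union

**Definition 6 (Witness).** The *family* of $Y$ is $\{Y\}\cup pa(Y)$. For $X\ne T$, call $Y$ a *witness* of $X$ if the family of $Y$ contains both $T$ and $X$. Let $W(X)$ be the set of witnesses of $X$ in $G$.

The witness $Y=T$ says that $X$ is a parent of $T$, the witness $Y=X$ says that it is a child, and any other witness says that it is a spouse. So Definition 4 reads, in any DAG: *$X$ is in the MB of $T$ if and only if it has a witness.*

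**Theorem 7 (Main theorem).** Put $\Upsilon_0=\bigcap_i\Upsilon_i$, and let $MB_0(T)$ be the MB of $T$ in the DAG $G_0$ obtained by manipulating $\Upsilon_0$. Then
$$\bigcup_i MB_i(T)=MB_0(T).$$
In particular, if $\Upsilon$ is conservative, then $\bigcup_i MB_i(T)=MB(T)$.

**Proof:** Manipulating $Y$ shrinks its family to $\{Y\}$, which cannot contain both $T$ and $X$, and changes no other family. So the witnesses of $X$ in $G_i$ are $W(X)\setminus\Upsilon_i$, for $0\le i\le n$. By De Morgan's law,
$$\bigcup_i\bigl(W(X)\setminus\Upsilon_i\bigr)=W(X)\setminus\Upsilon_0 .$$
Thus $X$ has a witness in one of $G_1,\dots,G_n$ exactly when it has one in $G_0$. For conservative $\Upsilon$, we have $G_0=G$. $\square$

### 4.2 The intersection

YLL-10 asserts that $\bigcap_i MB_i(T)=pa(T)$ whenever $\zeta_T=0$ and $ch(T)\subseteq\bigcup_i\Upsilon_i$. Section 6.1 refutes this. The exact condition is that all witnesses of a non-parent be manipulated *in the same experiment*.

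**Theorem 8.** A variable $X\neq T$ lies in $\bigcap_i MB_i(T)$ if and only if no $\Upsilon_i$ contains $W(X)$. Hence, for $\zeta_T=0$, the intersection equals $pa(T)$ if and only if every $X\notin pa(T)\cup\{T\}$ has $W(X)\subseteq\Upsilon_i$ for some $i$.

**Proof:** As above, $X\in MB_i(T)$ exactly when $W(X)\setminus\Upsilon_i\neq\emptyset$. If $\zeta_T=0$, each parent keeps the witness $T$ in every experiment. $\square$

The witnesses of a non-parent are children of $T$. So YLL-10 is valid if, for instance, one experiment manipulates all children, or each non-parent has at most one witness. No extra condition is needed if we intersect the sets $pc_i(T)$ instead.

**Theorem 9.** If $\zeta_T=0$, then $\bigcap_i pc_i(T)=pa(T)$ if and only if $ch(T)\subseteq\bigcup_i\Upsilon_i$.

**Proof:** We have $pc_i(T)=pa(T)\cup(ch(T)\setminus\Upsilon_i)$. The intersection is therefore the disjoint union of $pa(T)$ and $ch(T)\setminus\bigcup_i\Upsilon_i$. $\square$

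### 4.3 Discussion

By Theorem 7, the union consists of the variables with a witness outside $\Upsilon_0$. The variables witnessed by $T$ form $pa(T)$, and those with some other witness form $ch(T)\cup sp(T)$. This gives all of YLL's union theorems, as listed in Table 2.

**Table 2: Special cases of Theorem 7**

| Setting | $\bigcup_i MB_i(T)$ | Statement |
|---|---|---|
| $\Upsilon_0=\emptyset$ | equals $MB(T)$ | YLL-8, YLL-11 |
| $T\notin\Upsilon_0$ | lies between $pa(T)$ and $MB(T)$ | YLL-9, YLL-12 |
| $\Upsilon_0=\{T\}$ | equals $ch(T)\cup sp(T)$ | YLL-14 |
| $T\in\Upsilon_0$ | is contained in $ch(T)\cup sp(T)$ | YLL-15 |

If $T$ is sometimes manipulated and its children never are, then some $\Upsilon_i$ contains $W(X)$ exactly when $W(X)\subseteq\{T\}$. Theorem 8 then gives the intersection $ch(T)\cup sp(T)$, which is part (2) of YLL-13 and YLL-16.

## 5. The MIMB algorithm

Theorem 7 already justifies learning each $MB_i(T)$ separately and taking the union. MIMB saves tests by letting an independence found in one dataset eliminate a candidate in all of them. We show that this sharing is sound, and then repair the remaining steps.

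### 5.1 The MIPC subroutine

MIPC (YLL's Algorithm 3) starts with the lists $L_i(T)=\{X\neq T: X\not\perp T\text{ in }D_i\}$ and applies one rule.

> **Deletion rule.** If $X\in L_k(T)$, $S\subseteq L_k(T)\setminus\{X\}$, and $X\perp T\mid S$ in $D_k$, delete $X$ from all lists and record $sepset(X)=S$.

Candidates are admitted one at a time, and the pair $(X,S)$ is tested when the last member of $S\cup\{X\}$ is admitted, provided none has been deleted. Hence no deletion is possible at termination. We need nothing else about the order of the tests.

The *symmetry correction* then removes $X$ from the lists of $T$ if $T$ lies in none of the final lists of $X$. Write $N_i(T)$ for the corrected lists.

**Theorem 10.** For arbitrary $\Upsilon$, we have $N_i(T)=pc_i(T)$ for every $i$ and every $T\in V$.

**Proof:** Suppose first that $X$ and $T$ are adjacent in $G$. If their edge is absent from $G_k$, then its head has no parents in $G_k$, and its tail is not a descendant of its head. By the Markov condition the two are independent, so $X$ never enters $L_k(T)$. If the edge is present, then $X$ enters $L_k(T)$, and no set separates it from $T$ in $D_k$. Thus no dataset can delete $X$, and it ends in $L_i(T)$ exactly when $X\in pc_i(T)$. The same holds with $X$ and $T$ exchanged, so the correction changes nothing for this pair.

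Now suppose they are not adjacent. If $X$ is not a descendant of $T$ in $G$, then $X\perp T\mid pa_k(T)$ in every $D_k$. The first paragraph gives $pa_k(T)\subseteq L_k(T)$, so $X$ lies in no final list of $T$. Otherwise $T$ is not a descendant of $X$, and likewise $T$ lies in no final list of $X$. Either way, $X\notin N_i(T)$. $\square$

### 5.2 The repaired algorithm

MIMB accepts $X$ as a spouse through a neighbour $Y\in N_i(T)$ when
$$X\perp T\mid S\quad\text{and}\quad X\not\perp T\mid S\cup\{Y\}\qquad\text{in }D_i. \tag{1}$$
It tries only $S=sepset(X)$, which is $\emptyset$ by default and may come from another dataset. After adding spouses to the lists, it outputs their union as the MB and their intersection as the parent set.

We instead choose both $X$ and $S$ within the current dataset, and we intersect before adding spouses.

**Algorithm 1: Repaired MIMB**

1. Compute the lists $N_i(\cdot)$ as needed, by MIPC with symmetry correction. Set $M_i=N_i(T)$.
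2. For each $i$, each $Y\in N_i(T)$ and each $X\in N_i(Y)\setminus(N_i(T)\cup\{T\})$, add $X$ to $M_i$ if (1) holds for some $S\subseteq N_i(T)$ or some $S\subseteq N_i(X)$.
3. Output $\bigcup_i M_i$ and $\bigcap_i N_i(T)$.

**Theorem 11.** If $\Upsilon$ is conservative, the first output is $MB(T)$. If $\zeta_T=0$ and $ch(T)\subseteq\bigcup_i\Upsilon_i$, the second output is $pa(T)$.

**Proof:** By Theorem 10, Step 2 examines exactly the paths $T-Y-X$ of $G_i$ with non-adjacent ends. If $Y$ is not a collider, every separating set contains $Y$, so (1) fails.

If $Y$ is a collider, let $S$ be the parent set in $G_i$ of whichever of $T,X$ comes later in a topological order. This set separates them by the Markov condition, while $S\cup\{Y\}$ leaves the path open, so (1) holds.

Hence $M_i=MB_i(T)$, and the claims follow from Theorems 7, 9 and 10. $\square$

## 6. Counterexamples

It suffices to specify graphs and manipulated sets. For a DAG on binary variables, almost every choice of conditional probability tables gives a distribution whose independences are exactly its d-separations (Meek, 1995). Almost every choice of tables and intervention distributions therefore meets our assumptions for $G,G_1,\dots,G_n$ simultaneously.

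### 6.1 A spouse that survives the intersection

Take
$$T\to B\leftarrow X,\qquad T\to C\leftarrow X,\qquad \Upsilon_1=\{B\},\quad\Upsilon_2=\{C\}.$$
Here $\Upsilon$ is conservative, $\zeta_T=0$, and every child of $T$ is manipulated. Yet $MB_1(T)=\{C,X\}$ and $MB_2(T)=\{B,X\}$ intersect in $\{X\}$, while $pa(T)=\emptyset$. This refutes YLL-10 and its algorithmic form YLL-17(2). MIMB adds $X$ to both lists, using $sepset(X)=\emptyset$, so its parent guarantee YLL-22(2) fails too.

Adding the edge $X\to T$ changes $pa(T)$ but neither blanket. Thus *no* function of the sets $MB_i(T)$ identifies the parents under these hypotheses.

The intersection also remains $\{X\}$ if we add an experiment $\Upsilon_3=\{T\}$, or add $T$ to both manipulated sets. This refutes YLL-13(1) and YLL-16(1), which predict an empty intersection.

### 6.2 A spouse that MIMB misses

YLL-22(1) asserts that MIMB with symmetry correction returns $MB(T)$ when $\zeta_T<n$. This fails even for conservative $\Upsilon$. Take
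$$T\to A\to X,\qquad T\to B\to X,\qquad A\leftarrow U\to X,\qquad T\to C\leftarrow X,$$
with $\Upsilon_1=\{A,C\}$ and $\Upsilon_2=\emptyset$. The initial lists are $L_1(T)=\{B,X\}$ and $L_2(T)=\{A,B,C,X\}$.

No subset of $\{A,B,C\}$ separates $X$ from $T$ in $D_2$: omitting $A$ leaves $T\to A\to X$ open, and including $A$ opens $T\to A\leftarrow U\to X$. In $D_1$, the set $\{B\}$ separates them. So every order of testing deletes $X$ with $sepset(X)=\{B\}$.

With $S=\{B\}$, the independence in (1) fails in $D_2$. In $D_1$ the only available neighbour is $Y=B$, so $S\cup\{Y\}=S$ and (1) fails again. MIMB therefore misses the spouse $X$.

## 7. Conclusion and future work

An intervention deletes witnesses and creates none, so the union theorem is De Morgan's law for witness sets. The same description shows exactly when the intersection of the blankets is the parent set. Algorithm 1 recovers both the MB and the parents under the hypotheses of YLL's union and parent theorems. It may need more tests than the printed MIMB, and its finite-sample behaviour remains to be studied.
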